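# The Price of Ranking in Adword Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank based adword auction multiplies each bid by a bidder specific weight and fills the slots in order of the products. We determine, up to constant factors, the worst-case loss of the best truthful auction of this form when click-through rates are not separable and the weights are tuned to the priors. There are $n$ bidders and $m\le n$ slots. Valuations per click are independent, continuously distributed and the same in every slot. Click-through rates are known and non-increasing down the page.

In the worst case, the best rank vector loses a factor $\Theta(\log m)$ of the expected social surplus. For monotone hazard rate priors, the worst loss over all $m\le n$ is $\Theta(\sqrt{\log n})$. If the auctioneer can also set bidder specific reserve prices, the worst loss is at most $8$ for monotone hazard rate priors and is $\Theta(\log m/(\log\log m)^2)$ for regular priors. The last two results hold for both surplus and revenue.

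## 1 Introduction

Search engines commonly allocate advertising slots by sorting. Each bid is multiplied by a weight, and the largest product takes the top slot. If the click-through rate $c_{ij}$ of advertiser $i$ in slot $j$ is *separable*, i.e. $c_{ij}=\phi_i\mu_j$, then the weights $\phi_i$ maximize social surplus. Otherwise the optimal allocation is a maximum weight matching, which sorting need not reproduce.

Iyengar and Kumar (2006) propose to retain sorting and fit the rank vector to the prior distributions. In their experiment, with six bidders and gamma priors, the fitted vector attains about 88% of the optimal surplus. We ask how much the best rank vector can lose in general, and how much of the loss reserve prices can repair. Our contributions are the following.

(a) The worst-case loss of surplus is $\Theta(\log m)$. The lower bound holds with $n=m$ and identical regular priors. See §3.1.

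(b) For monotone hazard rate (MHR) priors, which include those in the experiment, the loss of surplus is $O(\sqrt{\log n})$. This is tight for $m=n$, even with identical exponential priors. See §3.2.

(c) With reserve prices and MHR priors, the loss of both surplus and revenue is at most $8$. See §4.1.

(d) With reserve prices and regular priors, the worst-case loss of both surplus and revenue is $\Theta(\log m/(\log\log m)^2)$. The lower bound holds with $n=m$. Thus the constant factor revenue guarantee known for separable rates fails for non-separable rates, however the weights and reserves are chosen. See §4.2 and §4.3.

These results concern truthful mechanisms and independent valuations. They are asymptotic, and we do not optimize constants.

We describe the model in §2, treat rank vectors in §3, and add reserve prices in §4. In §5 we compare these rules with other simple rules, and §6 concludes.

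### 1.1 Previous Literature

Aggarwal et al. (2006) give truthful prices for rank based rules and show that ranking need not be efficient without separability. Gonen and Vassilvitskii (2008) add reserve prices to this model. Iyengar and Kumar (2006) formulate the optimal rank vector problem and introduce a greedy alternative, the customized rank based (CRB) rule. Syrgkanis and Tardos (2013) and Cavallo and Wilkens (2014) study equilibria of auctions that sell non-separable slots one at a time. Abrams et al. (2007) and Blumrosen et al. (2008) study a different loss, which arises when valuations depend on the slot but only one bid is submitted.

For separable rates, Lahaie and Pennock (2007) and Roberts et al. (2013) study how weights and reserves affect revenue, and Beyhaghi et al. (2018) prove constant factor guarantees for posted prices. Hartline and Roughgarden (2009) show that VCG with monopoly reserves earns half the optimal revenue in matroid settings with independent regular priors. A separable adword auction is a non-negative combination of multi-unit auctions, so this guarantee extends to it. We know of no earlier tight bounds for optimally tuned rank based rules with non-separable rates.

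Several of our tools are standard. Lemma 1 is the ex ante relaxation of Chawla et al. (2010) and Alaei (2014), written with the revenue curves of Bulow and Roberts (1989). Theorem 1(a) and Lemma 3 are routine. The proof of Theorem 2(b) borrows the idea of controlling a sum of maximized likelihoods by Fisher information (see Rissanen (1996)).

**Notation**

Bidders are indexed by $i$, and $\mathbf v_{-i}$ denotes the valuations of the other bidders. All implied constants are absolute. Symbols introduced inside a proof are local to that proof.

## 2 Adword Auction Model

There are $n$ bidders and $m\le n$ slots. Bidder $i$ has value $c_{ij}v_i$ for slot $j$. Slots may be left empty.

**Assumption 1.**

(i) *The rates $c_{i1}\ge\dots\ge c_{im}\ge c_{i,m+1}=0$ are known to the auctioneer.*

(ii) *The private valuations are $v_i=V_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Each $V_i:(0,1]\to\mathbb R_+$ is known, continuous, strictly decreasing and integrable.*

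Zero rates are only a convenience. Adding a sufficiently small constant to every rate preserves our lower bounds.

Let
$$d_{ik}=c_{ik}-c_{i,k+1},\qquad W_i(q)=\int_0^qV_i(u)\,du,\qquad R_i(q)=qV_i(q),$$
with $R_i(0)=0$. The prior is *regular* if $R_i$ is concave. It is *MHR* if $H_i(x)=-\ln\Pr[v_i\ge x]$ is convex on $\mathbb R_+$. Since $H_i(0)=0$, an MHR prior satisfies $H_i(x/2)\le H_i(x)/2$, i.e.
$$V_i(\sqrt u)\ge V_i(u)/2. \tag{1}$$

We treat the two objectives together. Put $G_i=W_i$ for social surplus and $G_i=R_i$ for revenue. Whenever the objective is revenue, we assume regular priors. Thus $G_i$ is always concave. Let $q_i^*$ maximize $G_i$ on $[0,1]$; for surplus, $q_i^*=1$.

Consider a deterministic, dominant strategy incentive compatible mechanism. Whenever $d_{ik}>0$, bidder $i$ obtains one of the top $k$ slots exactly when her bid exceeds a threshold $\tau_{ik}(\mathbf v_{-i})$, up to ties. In slot $j$ she pays $\sum_{k\ge j}d_{ik}\tau_{ik}$, where we normalize the utility of a zero valuation to zero (Myerson (1981); Iyengar and Kumar (2006), §3.1).

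Let $Y_{ik}$ be the probability, given $\mathbf v_{-i}$, that she obtains one of the top $k$ slots. The expected objective is at most
$$\sum_{i,k}d_{ik}\,\mathbb E\,G_i(Y_{ik}). \tag{2}$$
Equality always holds for surplus. It holds for revenue if every threshold $\tau_{ik}$ is at least $V_i(1)$, as it will be in all our revenue constructions. Let $\mathrm{OPT}$ denote the optimal expected objective over these mechanisms.

**Definition 1** (Rank based rule). *Given weights $w_i>0$ and reserves $r_i\in[0,\infty]$, discard the bidders with $v_i<r_i$, and fill the slots from the top in decreasing order of the scores $w_iv_i$. Let $\mathrm{RBR}$ be the supremum of the expected objective over all $(\mathbf w,\mathbf r)$. Let $\mathrm{RB}$ be the supremum with $\mathbf r=\mathbf 0$.*

By averaging, we may bound these suprema from below using random weights and reserves.

Call an array $\mathbf q$ *feasible* if $0\le q_{i1}\le\dots\le q_{im}\le q_i^*$ for all $i$, and $\sum_iq_{ik}\le k$ for all $k$. Put $\Phi(\mathbf q)=\sum_{i,k}d_{ik}G_i(q_{ik})$.

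**Lemma 1.** *Some feasible $\mathbf q$ satisfies $\mathrm{OPT}\le\Phi(\mathbf q)$. Every feasible $\mathbf q$ satisfies $\mathrm{OPT}\ge\Phi(\mathbf q)/4$.*

**Proof:** For any mechanism, the array $q_{ik}=\min\{\mathbb EY_{ik},q_i^*\}$ is feasible, and (2) is at most $\Phi(\mathbf q)$ by Jensen's inequality. A maximizer of $\Phi$ over the feasible arrays therefore proves the first claim.

For the second claim, let bidder $i$ request the smallest $k$ with $U_i\le q_{ik}/2$, and discard her if there is none. Sort the bidders by their requests, breaking ties by index. By Markov's inequality, with probability at least $1/2$ fewer than $k$ of her rivals request one of the top $k$ slots. In that event $q_{ik}/2\le Y_{ik}\le q_i^*$, so $G_i(Y_{ik})\ge G_i(q_{ik})/2$. ∎

For a rank based rule, say that bidder $i$ *reaches* $t$ if $v_i\ge r_i$ and $w_iv_i\ge t$. Let $y_i(t)$ be the probability of this event, and let $Z(t)=\sum_iy_i(t)$.

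**Lemma 2.**

(a) *Suppose the pairs $(w_i,r_i)$ are random, and independent of each other and of the valuations. Conditionally on $(w_i,r_i)$, we have $Y_{ik}\ge y_i(t)$ with probability at least $1-\mathbb EZ(t)/k$.*

(b) *Suppose every $G_i$ is non-decreasing. For every $(\mathbf w,\mathbf r)$ and $k$ there is a cutoff $t\ge0$ such that $Z(t)=\min\{3k,Z(0)\}$ and, for all $i$,*
$$\mathbb E\,G_i(Y_{ik})\le G_i(y_i(t))+e^{-k/4}G_i(1).$$

**Proof:** If fewer than $k$ rivals reach $t$, then $Y_{ik}\ge y_i(t)$. Markov's inequality gives (a).

For (b), take $t=0$ if $Z(0)\le3k$, since always $Y_{ik}\le y_i(0)$. Otherwise continuity gives a $t$ with $Z(t)=3k$. The number of rivals reaching $t$ is then a sum of independent indicators with mean at least $2k$. By the Chernoff bound it is less than $k$ with probability at most $e^{-k/4}$. When it is at least $k$, we have $Y_{ik}\le y_i(t)$. ∎

## 3 Rank based allocation rules

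In this section there are no reserves and the objective is social surplus. No revenue guarantee is possible without reserves: if $m=n$ and all rates are equal, every rank vector earns zero. Both lower bounds use the following instance.

**Example 1.** Let $m=n$ be large, and put
$$L=\lfloor\tfrac14\log_2n\rfloor,\qquad N=\lfloor n/L\rfloor,\qquad k_g=2^{L+g}\quad(1\le g\le L).$$
Then $n^{1/4}\le k_g\le n^{1/2}$. All bidders have the same prior, with surplus curve $W$. Take disjoint groups $B_1,\dots,B_L$ of $N$ bidders each. A bidder in $B_g$ has rate $1/(NW(k_g/N))$ in each of the top $k_g$ slots. All other rates are zero.

For $i\in B_g$, let $q_{ik}=k_g/(2N)$ when $k\ge k_g$, and let all other entries be zero. This array is feasible, so Lemma 1 and concavity give $\mathrm{OPT}\ge L/8$.

Fix any rank vector. Lemma 2(b) gives cutoffs $t_1>\dots>t_L>0$ with $Z(t_g)=3k_g$, and bounds the surplus by
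$$\sum_{g=1}^L\ \sum_{i\in B_g}\frac{W(y_i(t_g))}{NW(k_g/N)}+o(1). \tag{3}$$
Indeed $W(1)\le nW(k_g/N)$, so the error terms sum to at most $Ln\exp(-n^{1/4}/4)$. ∎

### 3.1 General priors

**Theorem 1.** *Let the objective be social surplus.*

(a) *Every instance satisfies $\mathrm{OPT}\le(\lfloor\log_2m\rfloor+1)\,\mathrm{RB}$.*

(b) *For $n=m$ there are instances with identical regular priors and $\mathrm{OPT}=\Omega(\log m)\,\mathrm{RB}$.*

**Proof:** (a) Take $w_i=c_{ik}+\epsilon$ and let $\epsilon\to0$. The limiting surplus is at least the sum of the $k$ largest numbers $c_{ik}v_i$. This sum bounds the contribution of slots $k,\dots,2k-1$ to any matching. Now sum over the powers of two $k\le m$.

(b) In Example 1 take the regular Pareto prior $V(u)=u^{-\theta}$ with $\theta=1/\ln L$. Then $W(y)$ is proportional to $y^{1-\theta}$. By Hölder's inequality, a set $B\subseteq B_g$ contributes to (3) at most
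$$\Big(\frac{|B|}N\Big)^\theta\Big(\sum_{i\in B}\frac{y_i(t_g)}{k_g}\Big)^{1-\theta}.$$

We have $y_i(t)=\min\{1,(w_i/t)^{1/\theta}\}$. The set $T=\{i:w_i\ge t_L\}$ therefore has at most $3k_L$ members. For large $n$, their total contribution is at most $3L(3k_L/N)^\theta\le3Ln^{-\theta/3}=o(1)$.

Let $s_g$ be the share of $B_g\setminus T$ in the sum $\sum_{i\notin T}w_i^{1/\theta}$. Then $\sum_gs_g\le1$ and $\sum_{i\in B_g\setminus T}y_i(t_g)\le3k_gs_g$. Hence the bidders outside $T$ contribute at most
$$3\sum_gs_g^{1-\theta}\le3L^\theta=3e.$$
Thus $\mathrm{RB}=O(1)$, while $\mathrm{OPT}\ge L/8$. ∎

### 3.2 Monotone hazard rate priors

Under a Pareto prior, a group's share of the bidders reaching $t$ does not depend on $t$. Under an MHR prior, the auctioneer can vary the steepness of a bidder's tail at a constant factor cost in value. She can use this freedom to make different groups dominate different parts of the page.

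**Theorem 2.** *Let the objective be social surplus, and let $n\ge2$.*

(a) *If the priors are MHR, then $\mathrm{OPT}=O(\sqrt{\log n})\,\mathrm{RB}$.*

(b) *For $m=n$ there are instances with identical exponential priors and $\mathrm{OPT}=\Omega(\sqrt{\log n})\,\mathrm{RB}$.*

**Proof of (a):** By Theorem 1 we may assume $n\ge8$.

*Step 1: options.* Take $\mathbf q$ from the first claim of Lemma 1, and raise every entry below $1/n$ to $1/n$. Now $\sum_iq_{ik}\le2k$. By (1),
$$W_i(n^{-2})\le2\int_0^{n^{-2}}V_i(\sqrt u)\,du=4\int_0^{1/n}yV_i(y)\,dy\le\tfrac12W_i(1/n).$$
Call $(i,u)$ an *option* if $n^{-2}\le u<q_{im}$. Its *target* is $j_i(u)=\min\{k:u\le q_{ik}\}$, and its *level* is $\lfloor\ln j_i(u)\rfloor$. The last display gives
$$\mathrm{OPT}\le2\sum_i\int_{n^{-2}}^{q_{im}}c_{i,j_i(u)}V_i(u)\,du. \tag{4}$$
Summed over all bidders, the options of level at most $\ell$ have Lebesgue measure at most $2e^{\ell+1}$.

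*Step 2: steepness.* For an option $(i,u)$, put $x_0=V_i(u)/8$ and $s_0=x_0H_i'(x_0)$, where the derivative is taken from the right. Convexity gives
$$H_i(x_0)\le s_0\le H_i(8x_0)/7\le\tfrac27\ln n.$$
The *class* $\sigma$ of the option is the least of $1,2,4,\dots$ that is at least $s_0$. Thus $\sigma\le\ln n$. Write the level of the option as
$$\ell=(3b+a)\sigma+h,\qquad a\in\{0,1,2\},\quad 0\le h<\sigma.$$
Call $b$ its *block*, and put $s_\ell=\sigma+h$.

We attach a valuation $x\in[x_0,4x_0]$ to the option, and write $p=\Pr[v_i\ge x]$. If $\sigma=1$, take $x=x_0$.

If $\sigma\ge2$, then $s_0\le s_\ell\le4s_0$. The strictly convex function $H_i(x)-s_\ell\ln x$ then has non-positive right derivative at $x_0$ and non-negative left derivative at $4x_0$. Take $x$ to be its minimizer, which lies between these points. Then $s_\ell/x$ is a subgradient of $H_i$ at $x$, so
$$\Pr[v_i\ge\tau x]\le p\,e^{-s_\ell(\tau-1)}\qquad\text{for all }\tau\ge0. \tag{5}$$

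In both cases $p\ge\sqrt u$, by (1). In both cases also $p\ge e^{-2\sigma}$. For $\sigma=1$ this follows from $H_i(x_0)\le1$, and otherwise from (5) at $\tau=0$.

*Step 3: weights.* Fix $(\sigma,a)$ and consider only the options with these parameters. Let $\Phi_{\sigma a}$ be their part of the sum of integrals in (4). Put $\delta=1/(50\sqrt\sigma)$.

Independently for each bidder, select at most one of her options, using the density $\delta/p$. This is possible because $\int_0^1\delta u^{-1/2}du\le1$. Give her the weight $\epsilon^b/(s_\ell x)$ determined by the selected option, or the weight $\epsilon^m$ if none is selected.

For a level $\ell$ in block $b$, put $t_\ell=\epsilon^b/s_\ell$. A bidder whose option has level $\ell$ reaches $t_\ell$ exactly when $v_i\ge x$. We bound $\mathbb EZ(t_\ell)$ in three parts.

- A bidder whose option has level $\ell+\Delta$ in the same block reaches $t_\ell$ when $v_i\ge(1+\Delta/s_\ell)x$. By (5), this has probability at most $p\exp(-\Delta-\Delta^2/s_\ell)$. For $\sigma=1$ only $\Delta=0$ occurs, and the bound is trivial. These bidders contribute at most
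$$2\delta e^{\ell+1}\sum_{\Delta\in\mathbb Z}e^{-\Delta^2/(2\sigma)}\le2\delta e^{\ell+1}(1+\sqrt{2\pi\sigma}).$$
- Options in earlier blocks have level at most $\ell-2\sigma-1$. The expected number of them selected is at most $\delta e^{2\sigma}\cdot2e^{\ell-2\sigma}=2\delta e^\ell$.
- The contribution of all other bidders tends to zero as $\epsilon\to0$.

The first two parts total less than $22\delta\sqrt\sigma\,e^\ell$. Hence $\mathbb EZ(t_\ell)\le e^\ell/2$ for small $\epsilon$.

An option of level $\ell$ has target $j\ge e^\ell$. If it is selected, Lemma 2(a) gives $Y_{ij}\ge p$ with probability at least $1/2$. The bidder then contributes an expected surplus of at least $c_{ij}px/2\ge c_{ij}pV_i(u)/16$. Integrating against the density $\delta/p$ yields
$$\mathrm{RB}\ge\frac{\Phi_{\sigma a}}{800\sqrt\sigma}.$$
Sum over the three values of $a$ and the powers of two $\sigma\le\ln n$. By (4), $\mathrm{OPT}=O(\sqrt{\log n})\,\mathrm{RB}$. ∎

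**Proof of (b):** In Example 1 take $V(u)=\ln(1/u)$, so that $W(y)=y(1+\ln(1/y))$. For large $n$ we have $NW(k_g/N)\ge\frac13k_g\ln n$. Fix a rank vector and put
$$\lambda_i=1/w_i,\qquad P_t(i)=e^{-\lambda_it}/Z(t),\qquad f_i(t)=\lambda_itP_t(i),\qquad I=[t_L,t_1].$$
Each $P_t$ is a probability distribution on the bidders. Since the groups are disjoint, (3) is at most
$$\frac9{\ln n}\Big(L+\sum_i\max_{t\in I}f_i(t)\Big)+o(1). \tag{6}$$

Let $\mu(t)$ and $s(t)^2$ be the mean and variance of $\lambda_i$ under $P_t$. Then $\mu=-(\ln Z)'$ and $s^2=-\mu'$. The entropy of $P_t$ equals $t\mu+\ln Z$, and $Z\ge1$ on $I$. Therefore
$$t\mu(t)\le\ln n\ \text{ on }I,\qquad\int_I\mu\,dt=\ln(k_L/k_1)\le L\le\ln n.$$
Integration by parts gives
$$\int_Its^2\,dt\le t_L\mu(t_L)+\int_I\mu\,dt\le2\ln n.$$

Next, $f_i'=\lambda_iP_t(i)\big(1+t(\mu-\lambda_i)\big)$. Using $\lambda_i\le\mu+|\lambda_i-\mu|$, we obtain
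$$\sum_i|f_i'|\le\mu+ts^2+t\mu s.$$
By the Cauchy–Schwarz inequality,
$$\int_It\mu s\,dt\le\Big(\int_It\mu^2dt\Big)^{1/2}\Big(\int_Its^2dt\Big)^{1/2}\le\sqrt{2L}\,\ln n.$$
Consequently
$$\sum_i\max_If_i\le t_L\mu(t_L)+\int_I\sum_i|f_i'|\,dt\le(4+\sqrt{2L})\ln n.$$
By (6), $\mathrm{RB}=O(\sqrt L)$, while $\mathrm{OPT}\ge L/8$. ∎

## 4 Rank based rules with reserve prices

A reserve keeps a bidder out of lower slots that she would waste. It can therefore increase surplus as well as revenue.

### 4.1 Monotone hazard rate priors

**Theorem 3.** *For MHR priors, the supremum of the revenue of rank based rules with reserves is at least one eighth of the optimal social surplus. In particular, $\mathrm{OPT}\le8\,\mathrm{RBR}$ for both objectives.*

**Proof:** Take $\mathbf q$ from the first claim of Lemma 1, for the surplus objective. Draw $\xi_i$ independently and uniformly from $(0,1)$. Let $j_i=\min\{k:\xi_i^2\le q_{ik}\}$, and exclude bidder $i$ if there is no such $k$. Otherwise set $r_i=V_i(\xi_i)$ and $w_i=\epsilon^{j_i}/r_i$. As $\epsilon\to0$,
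$$\mathbb EZ(\epsilon^k)\le\sum_i\int_0^{\sqrt{q_{ik}}}\xi\,d\xi+o(1)\le k/2+o(1).$$
If $j_i\le k$, then $Y_{ik}\le\xi_i=y_i(\epsilon^k)$. By Lemma 2(a), $Y_{ik}=\xi_i$ with probability at least $1/2-o(1)$. The supremum of the revenue is therefore at least
$$\frac12\sum_{i,k}d_{ik}\int_0^{\sqrt{q_{ik}}}\xi V_i(\xi)\,d\xi=\frac14\sum_{i,k}d_{ik}\int_0^{q_{ik}}V_i(\sqrt u)\,du\ge\frac{\Phi(\mathbf q)}8,$$
by (1). The second statement follows because revenue never exceeds surplus. ∎

### 4.2 An upper bound for regular priors

We cut the page into windows and give each window a random pattern of cutoffs. A bidder is placed in a window whose pattern agrees with her prior, so that a single weight suits her throughout that window.

**Theorem 4.** *For surplus with any priors satisfying Assumption 1, and for revenue with regular priors,*
$$\mathrm{OPT}=O\Big(\frac{\log m}{(\log\log m)^2}\Big)\,\mathrm{RBR}\qquad(m\ge16).$$

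**Proof:** *Step 1: smoothing.* Let $L=\lfloor\log_2m\rfloor+1$, and give slot $k$ the level $\lfloor\log_2k\rfloor$. Let $D_{i\ell}$ be the sum of $d_{ik}$ over the slots of level $\ell$. Take $\mathbf q$ from the first claim of Lemma 1, and let $\tilde q_{i\ell}$ be its entry at the last slot of level $\ell$. Define
$$z_{i\ell}=\max\Big\{\frac1n,\ \max_{\ell'\ge\ell}4^{\ell-\ell'}\tilde q_{i\ell'}\Big\}.$$
Since $\tilde q_{i\ell}$ is non-decreasing in $\ell$ and $\sum_i\tilde q_{i\ell}\le2^{\ell+1}$,
$$z_{i\ell}\le z_{i,\ell+1}\le4z_{i\ell},\qquad\sum_iz_{i\ell}\le5\cdot2^\ell. \tag{7}$$
For all $q>0$ put $\bar G_i(q)=G_i(\min\{q,q_i^*\})$ and $A_i(q)=\bar G_i(q)/q$. Then $\bar G_i$ is non-decreasing, $A_i$ is positive and non-increasing, and
$$\mathrm{OPT}\le\sum_{i,\ell}D_{i\ell}\bar G_i(z_{i\ell}). \tag{8}$$

Let $\eta_i(a)=\min\{q_i^*,\Pr[v_i\ge a]\}$. We will use two implications:
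$$a\ge A_i(q)\ \Rightarrow\ \eta_i(a)\le q,\qquad\quad a\le\tfrac12A_i(q)\ \Rightarrow\ G_i(\eta_i(a))\ge\tfrac12\bar G_i(q). \tag{9}$$
It suffices to check them for $q\le q_i^*$. The first follows from $A_i(q)\ge V_i(q)$. For revenue, the second follows from $A_i(q)=V_i(q)$. For surplus, it follows from $W_i(q)\le W_i(\eta_i(a))+aq$.

Put $h=\lfloor\frac1{10}\log_2L\rfloor$ and $S=2^{4h}$, so that $S^2\le L$. Call $(i,\ell)$ *elastic* if $\bar G_i(S^2z_{i\ell})\ge S\,\bar G_i(z_{i\ell})$. Write the sum in (8) as $\Phi_1+\Phi_2$, where $\Phi_1$ collects the elastic pairs.

*Step 2: elastic pairs.* Independently assign each bidder to at most one level, each level having probability $1/(40L)$. Exclude the unassigned bidders. A bidder assigned to level $\ell$ gets weight $\epsilon^\ell$ and reserve $V_i(\min\{q_i^*,S^2z_{i\ell}\})$.

Let $t_\ell=\epsilon^{\ell+1/2}$ and $\epsilon\to0$. By (7), $\mathbb EZ(t_\ell)\le2^\ell/4+o(1)$. For a bidder assigned to level $\ell$, we have $G_i(y_i(t_\ell))\to\bar G_i(S^2z_{i\ell})$. The reserves ensure $Y_{ik}\le q_i^*$, so Lemma 2(a) gives
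$$\mathrm{RBR}\ge\frac{S}{80L}\,\Phi_1. \tag{10}$$
The same argument with $S=1$ gives $\mathrm{OPT}\le80L\,\mathrm{RBR}$. We may therefore assume that $L$ is large.

*Step 3: patterns.* Divide the levels into $J=\lceil L/h^2\rceil$ consecutive *windows*, each made of $h$ *segments* of $h$ levels. Pad the last window by repeating $z_{i,L-1}$, with $D_{i\ell}=0$ at the new levels.

Let $\beta_{i\ell}=\log_2A_i(S^2z_{i\ell})$. By (7), $0\le\beta_{i\ell}-\beta_{i,\ell+1}\le2$. On a segment with first level $\ell_0$, define $a_{i\ell}$ by
$$\log_2a_{i\ell}=2h\lceil\beta_{i\ell_0}/(2h)\rceil.$$
Then $\beta_{i\ell}\le\log_2a_{i\ell}\le\beta_{i\ell}+4h-2$. If $(i,\ell)$ is not elastic, then $A_i(S^2z_{i\ell})<A_i(z_{i\ell})/S$, and so $a_{i\ell}\le A_i(z_{i\ell})/2$. Hence (9) gives
$$\eta_i(a_{i\ell})\le S^2z_{i\ell}\ \text{ for all pairs},\qquad G_i(\eta_i(a_{i\ell}))\ge\tfrac12\bar G_i(z_{i\ell})\ \text{ for inelastic pairs}. \tag{11}$$

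From one segment to the next, $a_{i\ell}$ either stays fixed or is divided by $4^h$. Within a window, divide the sequence $(a_{i\ell})_\ell$ by its first term. The result is one of $P=2^{h-1}$ possible sequences, which we call the *pattern* of bidder $i$ in that window.

*Step 4: inelastic pairs.* Give each window $b$ an independent, uniformly random pattern $\pi_b$. Each bidder independently marks each window with probability $\rho=P/(2J)$. A window is a *hit* for her if she marked it and her pattern there is $\pi_b$. For a fixed bidder, hits are independent and have probability $1/(2J)$.

She joins a window if it is her only hit, and is excluded if she joins none. Thus she joins any given window with probability at least $1/(4J)$.

Suppose window $b$ runs from level $\ell_1$ to level $\ell_2$. For its levels put $t_\ell=\epsilon^b\pi_b(\ell)$. A bidder who joins it gets
$$w_i=\epsilon^b/a_{i\ell_1},\qquad r_i=\max\{V_i(q_i^*),a_{i\ell_2}\}.$$
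Then $y_i(t_\ell)=\eta_i(a_{i\ell})$ throughout the window. By (11), she passes her reserve with probability at most $S^2z_{i\ell_2}$.

Condition on the patterns. The pairs $(w_i,r_i)$ are now independent, and each bidder joins each window with probability at most $\rho$. By (7) and (11), the window containing $\ell$ contributes at most $5\rho S^22^\ell$ to $\mathbb EZ(t_\ell)$. The earlier windows together contribute at most the same amount. The contribution of later windows vanishes as $\epsilon\to0$. Since
$$\rho S^2\le2^{9h}h^2/L\le h^2L^{-1/10},$$
we have $\mathbb EZ(t_\ell)\le2^\ell/2$ for large $L$ and small $\epsilon$.

Again $Y_{ik}\le q_i^*$, so Lemma 2(a) and (11) give $\mathrm{RBR}\ge\Phi_2/(16J)$. Combining this with (10) and $S\ge h^2$,
$$\mathrm{OPT}\le(80L/S+16J)\,\mathrm{RBR}=O(L/h^2)\,\mathrm{RBR}.\qquad∎$$

### 4.3 A matching lower bound

**Theorem 5.** *For every large $m$ there is an instance with $n=m$ and regular priors in which, for both surplus and revenue,*
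$$\mathrm{OPT}=\Omega\Big(\frac{\log m}{(\log\log m)^2}\Big)\,\mathrm{RBR}.$$

**Proof:** *Step 1: the instance.* Let $K$ be the largest integer with $K^{8K}\le n$, so that $K=\Theta(\log n/\log\log n)$. For *stages* $\ell=1,\dots,K$ put
$$k_\ell=K^{7\ell},\qquad p_\ell=\frac{k_\ell}{Kn},\qquad a_\ell=K^{-2\ell}.$$
Each bidder has a public label in $\{\text{good},\text{bad}\}^K$. Distribute the labels evenly, so that each is carried by between $n2^{-K-1}$ and $n2^{-K+1}$ bidders.

For a given bidder, let $(\alpha_\ell,Q_\ell)=(a_\ell,p_\ell)$ at her good stages, and $(\alpha_\ell,Q_\ell)=(4a_\ell,K^3p_\ell)$ at her bad stages. Note that $Q_\ell\le1$. Her prior is
$$V_i(u)=\sum_\ell\frac{\alpha_\ell Q_\ell}{u+Q_\ell}.$$
Her rates are defined by $d_{ik_\ell}=1/(na_\ell p_\ell)$ at her good stages, with all other $d_{ik}$ equal to zero.

We have
$$G_i(y)=\sum_\ell\alpha_\ell Q_\ell\,\varphi(y/Q_\ell),$$
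where $\varphi(x)=x/(1+x)$ for revenue and $\varphi(x)=\ln(1+x)$ for surplus. Both functions are increasing and concave. Hence the priors are regular and $q_i^*=1$. Put $\gamma=\varphi(K)\ge1/2$.

There are at least $nK/4$ good pairs $(i,\ell)$. For the feasible array $q_{ik}=k/n$, each of them contributes at least $\gamma/n$ to $\Phi$. By Lemma 1,
$$\mathrm{OPT}\ge\gamma K/16. \tag{12}$$

*Step 2: reduction to counting.* Let $\ell$ be a good stage of bidder $i$. For $j\ge1$,
$$\alpha_{\ell+j}\le4K^{-2j}a_\ell,\qquad\alpha_{\ell-j}Q_{\ell-j}\le4K^{3-5j}a_\ell p_\ell,\qquad Q_{\ell-j}\ge K^{-7j}p_\ell. \tag{13}$$
Use $\varphi(x)\le x$ at later stages and $\varphi(K^{7j}x)\le7j\ln K+x$ at earlier stages. This gives
$$\frac{G_i(xp_\ell)}{a_\ell p_\ell}\le\varphi(x)+O\Big(\frac1K+\frac x{K^2}\Big). \tag{14}$$

Fix $(\mathbf w,\mathbf r)$. Let $t_\ell$ be the cutoff of Lemma 2(b) for $k_\ell$, and put $x_{i\ell}=y_i(t_\ell)/p_\ell$. Then
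$$\sum_ix_{i\ell}\le3Kn. \tag{15}$$
Since $d_{ik}\le1$ and $G_i(1)\le1$, the error terms of Lemma 2(b) sum to at most $nK\exp(-K^7/4)=o(1)$.

Call a good pair *served* if $x_{i\ell}\ge1/K$. An unserved good pair has $\varphi(x_{i\ell})\le1/K$. Also $\varphi(x)\le2\gamma+x/K^2$ for all $x\ge0$. By (2), (14) and (15), the objective is at most
$$O(1)+\frac{2\gamma}n\cdot\#\{\text{served pairs}\}. \tag{16}$$

*Step 3: counting.* Call bidder $i$ *heavy* if $x_{i\ell}\ge K^3$ at some stage. By (15), there are at most $3n/K$ heavy bidders. They account for at most $3n$ served pairs.

For $w>0$ let $T(w)=\{\ell:t_\ell\le2a_\ell w\}$. These sets are nested, so at most $K$ distinct non-empty sets occur.

Consider a bidder $i$ who is not heavy. At a good stage, (13) gives
$$V_i(p_\ell/K)\le(1+O(1/K))\,a_\ell\le2a_\ell.$$
Hence all her served stages lie in $T(w_i)$.

At a bad stage, $V_i(K^3p_\ell)\ge2a_\ell$. If such a stage lies in $T(w_i)$, then $\Pr[w_iv_i\ge t_\ell]\ge K^3p_\ell$. But she is not heavy, so
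$$\min\{\Pr[v_i\ge r_i],\ \Pr[w_iv_i\ge t_\ell]\}=y_i(t_\ell)<K^3p_\ell.$$
It follows that $\Pr[v_i\ge r_i]<K^3p_\ell$. This is less than $p_{\ell'}/K$ for every $\ell'>\ell$, so no later stage is served.

Consequently, if she has at least $j$ served stages, then the first $j$ elements of $T(w_i)$ are all good for her. By a union bound, at most a fraction $K2^{-j}$ of the labels have this property for some $T(w)$. The number of served pairs is therefore at most
$$3n+2n\sum_{j\ge1}\min\{1,K2^{-j}\}=O(n\log K).$$
By (16), $\mathrm{RBR}=O(\gamma\log K)$. With (12), the ratio is $\Omega(K/\log K)$, as claimed. ∎

## 5 Comparing the mechanisms

The CRB rule of Iyengar and Kumar (2006) fills the slots from the top, giving slot $j$ to the remaining bidder with the largest $c_{ij}v_i$. For revenue we use the virtual valuations $R_i'(U_i)$ in place of $v_i$, and discard bids below $V_i(q_i^*)$. They observe that the rule is incentive compatible, and find that it outperforms the fitted rank vector. The usual analysis of greedy matching applies to it.

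**Lemma 3.** *The CRB rule attains half the optimal surplus. For regular priors, its revenue version attains half the optimal revenue.*

**Proof:** Suppose an optimal matching gives slot $j$ to bidder $i$. If CRB places her above slot $j$, she contributes at least $c_{ij}v_i$ there. Otherwise she is available when slot $j$ is filled, and its occupant contributes at least $c_{ij}v_i$. Each CRB assignment is charged at most twice, once through its bidder and once through its slot. For revenue, apply the same argument to the non-negative virtual valuations, since (2) is the expected virtual surplus. ∎

Table 1 collects the worst-case ratios. Its third row is the rule in the proof of Lemma 1, which sorts bidders by a non-decreasing function of their own bids. Hence the unbounded losses come from requiring scores to be *linear* in the bids.

| Rule | Objective | MHR priors | Regular priors |
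|---|---|---|---|
| Best rank vector | surplus | $\Theta(\sqrt{\log n})$ | $\Theta(\log n)$ |
| Best rank vector and reserves | both | at most $8$ | $\Theta(\log n/(\log\log n)^2)$ |
| Non-linear scores and reserves | both | at most $4$ | at most $4$ |
| CRB | both | at most $2$ | at most $2$ |

Table 1: Worst ratio to the optimum, over instances with $n$ bidders and $m\le n$ slots

In particular, CRB can outperform every rank based rule by the unbounded factors in the table. It does not dominate them, however. Take $\mathbf c=\begin{bmatrix}1&1\\1&0\end{bmatrix}$, with $v_1$ uniform on $[1+\epsilon,1+2\epsilon]$ and $v_2$ uniform on $[1-\epsilon,1]$. CRB gives the top slot to bidder 1, and its surplus is at most $1+2\epsilon$. For small $\epsilon$, the rank vector $(1,2)$ has surplus at least $2$.

## 6 Conclusion

Without separability, fitting the rank vector to independent priors does not secure a constant fraction of the optimal surplus, even when valuations are identical exponentials. Reserve prices restore a constant guarantee for MHR priors. For regular priors they improve the worst-case surplus ratio by a factor of order $(\log\log m)^2$ and no more, and the worst-case revenue ratio is of the same order as the surplus ratio.

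For MHR priors without reserves, our upper bound is $O(\min\{\log m,\sqrt{\log n}\})$. We have shown that it is tight for $m=n$. We have not determined the exact dependence on both parameters when $n$ is much larger than any power of $m$.
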